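# On the Communication Complexity of Decentralised Optimisation under a Budget of Edge Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication cost of decentralised optimisation scales as $\sqrt\chi$ on a static network with condition number $\chi$, and as $\chi$ on a network that changes arbitrarily. A further logarithmic factor appears when only the global objective is well conditioned. Yarmoshik and Klimenko asked whether a lower bound with both the linear and the logarithmic factor survives when at most $k$ edges change per round. We determine the complexity in this setting up to constant factors. On networks with at most $n$ nodes, the cost per accelerated gradient step is $\sqrt\chi\log n+\chi\log\min\{k,n\}$ rounds, so the factor $\chi\log n$ requires a budget polynomial in $n$. We also solve the problem for $D$-regular graphs, where there is a sharp threshold at $k=3D$. Below it the cost per step drops to $\sqrt\chi\log n+\chi\sqrt k/D+\chi/(3D-k)$.

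## 1. Introduction

Machine learning models are often trained on data that is spread over many machines. In decentralised optimisation each machine holds one term of the objective and exchanges messages only with its neighbours in a graph. When every local term is smooth and strongly convex with condition number $\kappa$, the number of communication rounds is well understood. Accuracy $\varepsilon$ takes $\Theta(\sqrt{\chi\kappa}\log(1/\varepsilon))$ rounds on a static graph with condition number $\chi$ [1], and $\Theta(\chi\sqrt\kappa\log(1/\varepsilon))$ rounds when the graph may be replaced in every round [2].

Practice departs from this picture in two ways. First, data is heterogeneous, so the global objective may be well conditioned although the local terms are not. We call this the nonuniform setting. Second, links appear and fail a few at a time, which suggests allowing only $k$ edge changes per round [3]. For the nonuniform setting on arbitrarily changing networks, Yarmoshik and Klimenko [5] proved a lower bound that is linear in $\chi$ and has an additional logarithmic factor, caused by the logarithmic diameter of expanders. They left open whether a similar bound holds when the number of edge changes is limited.

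Known results point towards a positive answer, because two edge changes per round already force the factor $\chi$ [4]. However, they do not say how the cost grows with the budget, or on which graphs a small budget can do this much harm.

We answer these questions in the first-order model of [2, 3, 4], which does not limit message size. On networks with at most $n$ nodes, the optimal number of rounds is $\Theta(\tau\sqrt\kappa\log(1/\varepsilon))$ with

$$\tau=\sqrt\chi\log n+\chi\log\min\{k,n\}.$$

For large $\chi$, the factor $\chi\log n$ therefore survives if and only if $k\ge n^{\Omega(1)}$. If the changes keep the graph $D$-regular, then $\tau=\sqrt\chi\log n+\chi\psi$, where

$$\psi=\begin{cases}\dfrac{\sqrt k}{D}+\dfrac1{3D-k}&\text{if }k<3D,\\[2mm]\log\min\{k/D,\,n\}&\text{if }k\ge3D.\end{cases}\tag{1}$$

The coefficient of $\chi$ is still of order $D^{-1/2}$ at $k=3D-\sqrt D$, and it is of order one at $k=3D$. Corollaries 1 and 2 give the precise ranges of the parameters. Corollary 3 shows that the same threshold governs the uniform setting.

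## 2. Related work

Scaman et al. [1] proved the static lower bound by splitting Nesterov's worst-case quadratic [15] between distant parts of a graph. Kovalev et al. [2] extended this argument to changing graphs, using a star whose centre moves. We use their reduction in Sec. 7. The construction of [5] combines expanders with stars. In Sec. 6.4 we follow this plan with a different delaying component, which keeps all degrees fixed.

Budgets of edge changes were introduced by Metelev et al. [3], who gave lower bounds for polynomial, logarithmic and constant budgets. They also gave an accelerated algorithm for graphs that share a connected subgraph. The later work [4] uses weighted Laplacians to obtain the factor $\chi$ from two changes per round.

Dvinskikh et al. [6] instead bound the drift $\beta$ of the normalised gossip operator, and obtain the network factor $\widetilde O(\sqrt\chi+\min\{\beta\chi^2,\chi\})$. On a $D$-regular graph, $k$ changes give drift $O(\sqrt k/D)$, so their term $\chi^2\sqrt k/D$ corresponds to our $\chi\sqrt k/D$. Their method is based on gossip, whereas ours forwards gradients and needs longer messages.

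Our main tool is a bound on the time taken by information to cross a changing graph. For static graphs it reduces to the spectral diameter bounds of [7, 8]. Flooding in dynamic graphs is studied in [9], and is bounded through the expansion of each individual graph in [10]. That approach does not use the similarity of consecutive graphs.

Kenlay et al. [11] bound the effect of degree-preserving rewiring on graph filters by charging each changed edge the size of its entry in the normalised operator. Lemma 2 applies this accounting to a quadratic form. Inserting a node into a regular graph by subdividing edges is used in [12], and its cost of $3D/2$ edge changes appears in [13]. Our threshold is the cost of one removal and one insertion. What we prove is that no cheaper strategy can delay information as much.

## 3. Problem formulation

A network is a sequence $G_t=(V,E_t)$, $t\ge0$, of simple connected graphs on $N=|V|$ nodes. A gossip matrix of $G_t$ is a symmetric positive semidefinite matrix $W$ whose kernel is spanned by $\mathbf 1$, with $W_{uv}=0$ for distinct non-adjacent nodes $u,v$. Its condition number is the ratio of its largest and smallest positive eigenvalues.

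We consider two classes of networks. In both, $N\le n$ and $|E_t\triangle E_{t+1}|\le k$ for all $t$, where $k$ is a positive integer.

- In $\mathcal N(n,\chi,k)$, every $G_t$ has some gossip matrix of condition number at most $\chi$. The weights may change arbitrarily between rounds.
- In $\mathcal N_D(n,\chi,k)$, every $G_t$ is $D$-regular and its unweighted Laplacian has condition number at most $\chi$.

We scale gossip matrices to have norm one, and write $\omega$ for an upper bound on the absolute values of their off-diagonal entries. We take $\omega=1$ in the first class. In the second we take $\omega=1/D$, since the Laplacian has norm at least $D$.

Node $v$ holds a smooth convex function $f_v:\ell_2\to\mathbb R$. The average $F=\frac1N\sum_vf_v$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$ and minimiser $\theta^*$. In the *uniform* setting, each $f_v$ is itself $L$-smooth and $\mu$-strongly convex.

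Algorithms are defined as in [2, 3, 4]. Each node has a memory, which is a subspace of $\ell_2$ and is initially $\{0\}$. A local step adds $\nabla f_v(\theta)$, or the gradient $\nabla f_v^*(\theta)$ of the conjugate if it exists, for some $\theta$ in memory. Round $t$ replaces each memory by the span of the memories of the node and its neighbours in $G_t$.

The *communication complexity* of a class is the least number of rounds in which one algorithm, on every instance, makes every node output a vector $\theta$ from its memory with $\|\theta-\theta^*\|\le\varepsilon\|\theta^*\|$. Our lower bounds hold even if the network is known in advance. Our algorithm uses only node identifiers and the parameters of the class.

The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide absolute constants. We bound the time taken by information to cross a network in Secs. 4 and 5, and construct matching networks in Sec. 6. In Sec. 7 we turn both into statements about optimisation.

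## 4. Spreading of information under edge changes

Given a nonempty set $S_0$ of informed nodes, let $S_{t+1}$ consist of $S_t$ and its neighbours in $G_t$. The *layers* $B_0=S_0$ and $B_t=S_t\setminus S_{t-1}$ partition $V$. The *flooding time* is the least number of rounds in which any single node, starting in any round, informs all of $V$. The lemmas below can be applied from any starting round.

If a vector $\phi$ is supported on at most $N/2$ nodes, then $(\mathbf 1^\top\phi)^2/N\le\|\phi\|^2/2$. Hence

$$\phi^\top W\phi\ge\frac{\|\phi\|^2}{2\chi}.\tag{2}$$

We begin with the standard passage from a spectral gap to vertex expansion.

**Lemma 1.** *If $|S_0|\le N/2$, then $|B_1|\ge|S_0|/(2\chi)$.*

*Proof.* Let $W$ be the gossip matrix of $G_0$. No edge joins $S_0$ to $V\setminus S_1$, and $W\mathbf 1=0$. By the Cauchy–Schwarz inequality for $W$,

$$\mathbf 1_{S_0}^\top W\mathbf 1_{S_0}=-\mathbf 1_{S_0}^\top W\mathbf 1_{B_1}\le(\mathbf 1_{S_0}^\top W\mathbf 1_{S_0})^{1/2}|B_1|^{1/2}.$$

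Thus $|B_1|\ge\mathbf 1_{S_0}^\top W\mathbf 1_{S_0}$, and (2) applies. ∎

Over several rounds the growth is quadratic in time, up to an error that does not depend on the size of the informed set.

**Lemma 2.** *If $T\ge1$ and $|S_T|\le N/2$, then*

$$|S_{T+1}|-|S_0|\ge\frac{T^2|S_0|}{2\chi}-\omega kT^3.$$

*Proof.* Let $W$ be the gossip matrix of $G_0$ and let $\phi=\sum_{t=1}^T\mathbf 1_{S_t}$. By (2) and $W\mathbf 1=0$,

$$\frac{T^2|S_0|}{2\chi}\le\phi^\top W\phi=-\sum_{\{u,v\}}W_{uv}(\phi_u-\phi_v)^2.$$

Pairs within one layer contribute nothing. Between $B_t$ and $B_{t+1}$, the vector $\phi$ changes by one if $1\le t\le T$, and by zero otherwise. Pairs in consecutive layers therefore contribute

$$-\sum_{t=1}^T\mathbf 1_{B_t}^\top W\mathbf 1_{B_{t+1}}\le\sum_{t=1}^T\frac{|B_t|+|B_{t+1}|}2\le|S_{T+1}|-|S_0|.$$

Any other pair has $u\in B_t$ and $v\notin S_{t+1}$ for some $t$, so it is not an edge of $G_t$. It contributes only if $t\le T$ and it is an edge of $G_0$. In that case it was deleted during the first $T$ transitions. There are at most $kT$ such pairs, and each contributes at most $\omega T^2$. ∎

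**Lemma 3.** *If $|S_0|\ge s>0$, then the informed set has size at least $2s$, or is a strict majority, after at most*

$$\min\left\{3\chi,\ 20\sqrt\chi+\frac{80\,\omega k\chi^2}{s}\right\}$$

*rounds.*

*Proof.* Lemma 1 gives the bound $\lceil2\chi\rceil\le3\chi$. This also proves the second bound when $s<4\omega k\chi$. Otherwise set

$$T=\left\lfloor\min\left\{\sqrt\chi,\frac{s}{4\omega k\chi}\right\}\right\rfloor\ge1.$$

By Lemma 2, until a majority is informed, every $T+1$ rounds add at least $T^2s/(4\chi)$ nodes. So $(T+1)\lceil4\chi/T^2\rceil\le10\chi/T$ rounds suffice. The result follows because $T$ is at least half the minimum that defines it. ∎

Summing the second bound over the sizes $s,2s,4s,\dots$ shows that a set of size at least $s\ge1$ informs a strict majority within

$$O\!\left(\sqrt\chi\log n+\omega k\chi^2/s\right)\text{ rounds}.\tag{3}$$

Informing a majority is enough. Suppose that every node does so within $T$ rounds, on every network of a class. Both classes are closed under reversing a finite stretch of graphs and then keeping the last graph fixed. Hence the nodes from which a given $v$ can be reached during rounds $T,\dots,2T-1$ also form a strict majority. Two strict majorities intersect, so the flooding time is at most $2T$.

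**Proposition 1.** *In either class, the flooding time is*

$$O\!\left(\sqrt\chi\log n+\chi\log(2+\min\{\omega k,n\})\right).$$

*Proof.* We follow the informed set until it is a majority. Each round adds a node, so it reaches size $\chi$ within $\chi$ rounds. A further $O(\log(2+\min\{\omega k,n\}))$ doublings, of at most $3\chi$ rounds each, bring it to size $\chi\max\{1,\omega k\}$. We then apply (3). ∎

## 5. Spreading of information under degree-preserving rewiring

On a regular graph, keeping the layers small is expensive. A node in a small layer, between two other small layers, must exchange almost all of its edges as it becomes informed.

**Lemma 4.** *Consider a network in $\mathcal N_D(n,\chi,k)$. Let $T\ge2$ and $b\ge1$ be integers with $|B_t|\ge b$ for $2\le t\le T$. Then*

$$kT\ge3b\big((T-1)D-3|S_{T+1}|\big).$$

*Proof.* Choose $b$ nodes from each of $B_2,\dots,B_T$. Put $z_t=|B_{t-1}|+|B_t|+|B_{t+1}|$ and

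$$Z=b\sum_{t=2}^T(D-z_t)\ge b\big((T-1)D-3|S_{T+1}|\big).$$

We count the changes made at the transitions from $G_i$ to $G_{i+1}$, for $0\le i<T$. Call a deletion at transition $i$ *outer* if neither endpoint lies in $S_i$, and *inner* otherwise. A chosen node $v\in B_t$ has no neighbour in $S_{t-2}$ in the graph $G_{t-2}$, and no neighbour outside $S_{t+1}$ in the graph $G_t$.

It follows that in $G_{t-2}$ at least $D-z_t$ edges join $v$ to nodes outside $S_{t+1}$. Each is deleted at transition $t-2$ or $t-1$, and this deletion is outer. The node $v$ is the endpoint in the earlier layer, so different chosen nodes give different edges. There are thus at least $Z$ outer deletions.

Similarly, in $G_t$ at least $D-z_t$ edges join $v$ to $S_{t-2}$. Each is inserted at a transition $i\in\{t-2,t-1\}$ and has an endpoint in $S_i$. Now $v$ is the endpoint in the later layer, so these edges are again distinct. At every transition, each node loses as many edges as it gains. Sum this equality over the nodes of $S_i$ and over $i$. The deleted edges have at least $Z$ informed endpoints in total, so there are at least $Z/2$ inner deletions.

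We have found at least $3Z/2$ deletions. There are as many insertions as deletions, so $kT\ge3Z$. ∎

**Proposition 2.** *If $k<3D$ and $\chi\ge D$, then every network in $\mathcal N_D(n,\chi,k)$ has flooding time*

$$O\!\left(\sqrt\chi\log n+\frac{\chi\sqrt k}{D}+\frac{\chi}{3D-k}\right).$$

*Proof.* We again follow the informed set until it is a majority, so all layers considered are nonempty. If $|S_{T+1}|<4\chi$, then Lemma 4 with $b=1$ gives

$$(3D-k)T\le3D+36\chi\le39\chi.$$

Size $4\chi$ is therefore reached in $O(1+\chi/(3D-k))$ rounds.

Restart the clock at this point. By Lemma 1, every new layer has at least two nodes. Lemma 4 with $b=2$, together with $k<3D$, gives $|S_{T+1}|\ge(T-2)D/6$. So size $s=\chi\sqrt k$ is reached in $O(1+\chi\sqrt k/D)$ further rounds. Finally, apply (3) with this $s$ and $\omega=1/D$. ∎

The three terms describe three ways of delaying information. A static graph can have a large diameter. A small budget can hold the growth to about $D$ nodes per round. A budget close to $3D$ can hold it to one node in most rounds. We now show that each of these delays occurs.

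## 6. Networks that delay information

A *barrier of length $P$* in one of our classes consists of graphs $H_1,\dots,H_P$ on a common node set and a height function $h:V\to\mathbb Z$, such that:

1. each graph meets the requirements of the class, and consecutive graphs differ in at most $k$ edges;
2. no edge $\{u,v\}$ of $H_c$ satisfies $h(u)<c<h(v)$;
3. the sets $V^-=\{h\le0\}$ and $V^+=\{h>P\}$ are nonempty.

The barrier is *balanced* if both $V^-$ and $V^+$ have $\Omega(N)$ nodes.

In Secs. 6.1–6.4 we assume

$$D\ge50,\qquad\chi\ge C_0D,\qquad n\ge(\chi D)^2.\tag{4}$$

We write $\delta$ for a sufficiently small absolute constant. The absolute constant $C_0$ is chosen last and is sufficiently large.

Let $\mathcal E(x)$ be the Laplacian quadratic form of the graph under discussion. Suppose that for every $x$ there is a number $z$ with $\sum_v(x_v-z)^2\le K\mathcal E(x)$. Then the Laplacian has spectral gap at least $1/K$. For a $D$-regular graph, its condition number is then at most $2DK$.

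We use the existence of cubic expanders [14]: for every even $g\ge4$ there is a simple $3$-regular graph $X_g$ on $g$ vertices whose Laplacian gap is bounded below by a positive absolute constant. Counting the vertices in a ball shows that its diameter is $\Omega(\log g)$. We let $X_2$ be a single edge.

### 6.1 Regular graphs from blocks

Let $m\in\{D+1,D+2\}$ be even and let $\sigma=\lfloor D/50\rfloor$. Split the complete graph on $m$ nodes into perfect matchings. A *block* is the union of $D$ of them. We reserve ten disjoint *ports* in the block, each consisting of $\sigma$ matchings. Only port edges will ever be removed.

The non-port edges form a complete graph minus a graph of degree at most $10\sigma+1\le m/4$. Their Laplacian gap is therefore at least $m/2$. Writing $x_Q$ for the mean of $x$ on a block $Q$, and $\mathcal E_Q$ for the form of its non-port edges, we get

$$\sum_{v\in Q}(x_v-x_Q)^2\le\frac2m\,\mathcal E_Q(x).\tag{5}$$

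To join two copies of the block, take a port edge $\{u,v\}$ and its copy $\{u',v'\}$, and replace them by $\{u,v'\}$ and $\{v,u'\}$. Doing this for $j$ edges of one port changes $4j$ edges. We call it a join of weight $2j/(\sigma m)$, so using the whole port gives weight one.

Now take a weighted *base graph* in which every vertex has at most four neighbours, and colour its edges properly with seven colours. Place a block at each vertex. Along each edge, make a join of the prescribed weight using the port of its colour. The result is a simple $D$-regular graph.

**Lemma 5.** *If the weighted base graph has Laplacian gap at least $1/K$, where $K\ge1$, then the resulting graph satisfies*

$$\sum_v(x_v-\bar x)^2\lesssim\frac KD\,\mathcal E(x),$$

*where $\bar x$ is the mean of $x$. This remains true if unused port edges are deleted. In particular, the resulting regular graph has condition number $O(K)$.*

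*Proof.* For an edge with $u\in Q$ and $v\in Q'$,

$$(x_Q-x_{Q'})^2\le3(x_u-x_v)^2+3(x_u-x_Q)^2+3(x_v-x_{Q'})^2.\tag{6}$$

Sum over all edges between blocks. Each node occurs at most $D$ times, so (5) gives

$$\sigma m\sum_{\{Q,Q'\}}w_{QQ'}(x_Q-x_{Q'})^2\le6\mathcal E(x),$$

where $w$ denotes the base weights. Hence

$$\sum_v(x_v-\bar x)^2=\sum_Q\sum_{v\in Q}(x_v-x_Q)^2+m\sum_Q(x_Q-\bar x)^2\le\left(\frac2m+\frac{6K}\sigma\right)\mathcal E(x).$$

Only non-port edges and edges between blocks were used. ∎

### 6.2 A static graph

**Proposition 3.** *The class $\mathcal N_D(n,\chi,k)$ has a barrier of length $\Omega(\sqrt\chi\log n)$.*

*Proof.* As the base graph take $X_g$ with each edge replaced by a path of length $\ell$, with all weights one. Let $y$ be a vector on this graph, and let $z$ be its mean over the vertices of $X_g$. Expansion and the Cauchy–Schwarz inequality along each path give

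$$\sum_{a\in X_g}(y_a-z)^2\lesssim\ell\,\mathcal E(y).$$

A vertex $v$ on a path $e$ with endpoint $a$ satisfies $(y_v-z)^2\le2(y_a-z)^2+2\ell\,\mathcal E_e(y)$, where $\mathcal E_e$ is the form of that path. Summing gives $\sum_v(y_v-z)^2\lesssim\ell^2\mathcal E(y)$.

Choose $\ell=\lfloor\delta\sqrt\chi\rfloor$ and $g=2\lfloor\sqrt n/2\rfloor$. By Lemma 5 the regular graph has condition number at most $\chi$. It has at most $2g\ell m\le n$ nodes and diameter $\Omega(\ell\log n)$. Use this graph for every $H_c$, let $h$ be the distance from a node of maximum eccentricity, and let $P$ be the diameter minus one. ∎

### 6.3 A moving cut in a path of blocks

**Proposition 4.** *There is an absolute constant $C_1$ such that, if $8\le k<3D$ and $\chi k/D^2\ge C_1$, then $\mathcal N_D(n,\chi,k)$ has a balanced barrier of length $\Omega(\chi\sqrt k/D)$.*

*Proof.* Set $j=\lfloor k/8\rfloor$, $w=2j/(\sigma m)\le1$ and $\ell=\lceil w^{-1/2}\rceil=\Theta(D/\sqrt k)$. Let $P$ be the largest even integer not exceeding $\delta\chi/\ell$. For large $C_1$ we have $P\ge\ell$.

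The base graph contains a path on the vertices $i=1-P,\dots,2P$, and two copies of $X_{3P}$ with vertices labelled $i^-$ and $i^+$. All these edges have weight one. For $H_c$ we add the edges $\{i,i^-\}$ with $i<c$ and the edges $\{i,i^+\}$ with $i>c$, each of weight $w$. In the union of these base graphs every vertex has at most four neighbours, so we can fix one colouring, and one choice of port edges, for all $c$.

Passing from $H_c$ to $H_{c+1}$ makes one join and undoes another, which changes $8j\le k$ edges. Give block $i$ height $i$, the blocks $i^-$ height $0$, and the blocks $i^+$ height $P+1$. Conditions 2 and 3 hold and the barrier is balanced. There are $9Pm\le n$ nodes.

It remains to bound the condition number. Let $y$ be a vector on the base graph of $H_c$, and let $\alpha$ be its mean over the vertices $i^-$. Expansion gives $\sum_i(y_{i^-}-\alpha)^2\lesssim\mathcal E(y)$. The edges of weight $w$ then give

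$$\sum_{i<c}(y_i-\alpha)^2\lesssim\ell^2\mathcal E(y).$$

So one of the $\ell$ indices $i\in[c-\ell,c-1]$ has $(y_i-\alpha)^2\lesssim\ell\,\mathcal E(y)$. Along the path, $(y_c-y_i)^2\le\ell\,\mathcal E(y)$, and hence $(y_c-\alpha)^2\lesssim\ell\,\mathcal E(y)$. The same estimates hold on the other side of $c$. Therefore

$$\sum_v(y_v-y_c)^2\lesssim(\ell^2+P\ell)\,\mathcal E(y)\lesssim P\ell\,\mathcal E(y).$$

By Lemma 5 the condition number is $O(P\ell)$, which is at most $\chi$ for small $\delta$. ∎

### 6.4 Moving one node per round

**Proposition 5.** *If $2.9D\le k<3D$, then $\mathcal N_D(n,\chi,k)$ has a balanced barrier of length $\Omega(\chi/(3D-k))$. If $k\ge3D$, it has a balanced barrier of length $\Omega(\chi)$, and a barrier of length $\Omega(\chi\log\min\{k/D,n\})$.*

*Proof.* Put

$$d=\lfloor D/2\rfloor,\qquad r=\max\{0,\,d-\lfloor k/6\rfloor\}.$$

Then $r\le D/60+1\le d/8$. We have $r=0$ if $k\ge3D$, and $1+r\lesssim3D-k$ otherwise. Let $p$ be the largest even integer not exceeding $\delta\chi/(1+r)$, so that $p\ge2$ by (4). Let $g\ge4$ be the least even integer with $g\sigma\ge2p(1+r)$.

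*Hosts and links.* A *host* is the graph built in Sec. 6.1 from $X_g$ with unit weights. Its ports 8, 9 and 10 are unused.

A *link* lies between a first and a second host, and consists of an ordered list of *carriers*. Start with a list of $p$ single nodes. If $r=0$, they form one run. If $r\ge1$, cut them into runs of length $\nu=2\lfloor d/(8r)\rfloor$, the last possibly shorter, and place one block between consecutive runs. The carriers are these nodes and blocks. Their number $M$ satisfies $p\le M\le2p$. Since $\nu\ge d/(8r)$ when $r\ge1$, a link has $O(p(1+r))$ nodes.

Assign to the link one of the three unused ports in each of its hosts. Across the blocks of a host, this port contains $g\sigma\ge M$ edge-disjoint matchings, each with $m/2\ge d$ edges. Give each carrier its own matching in each of the two hosts. Carriers are attached as follows.

- A node in *state* $a\in\{0,\dots,d\}$ takes the first $a$ edges of its matching in the first host, and the first $d-a$ edges of its matching in the second. These edges are deleted and their endpoints are joined to the node. If $D$ is odd, we also pair consecutive nodes in each run by permanent edges. This is possible because all runs have even length.
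- A block is attached to a host by pairing $\sigma$ edges $\{u,v\}$ of its matching in that host with $\sigma$ edges $\{u',v'\}$ of one of its own port matchings. Each pair is replaced by $\{u,u'\}$ and $\{v,v'\}$. The block uses different ports for the two hosts.

In all cases the graph is simple and $D$-regular.

The link is in *position* $c\in\{1,\dots,M\}$ when the carriers before $c$ are attached only to the first host, those after $c$ only to the second, and carrier $c$ to both. If carrier $c$ is the $i$th node of its run, its state is

$$a_i=\lfloor d/2\rfloor-(i-1)r\in[d/4,d/2].$$

Thus a carrier has $\Omega(D)$ edges to every host to which it is attached.

Changing a state by one changes six edges. Advancing the position within a run therefore costs

$$6\big((d-a_i)+a_{i+1}\big)=6(d-r)\le\min\{k,3D\}.$$

Advancing from a node to a block, or from a block to a node, costs at most $6\cdot\frac{3d}4+4\sigma<2.9D$. Every advance thus costs at most $\min\{k,3D\}$.

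*The network.* Place a host at each vertex of $X_{g'}$ and a link on each of its edges, where $g'$ is chosen below. Let $\Lambda\lesssim D+p(1+r)$ bound the number of nodes in a host together with its links. We claim that the condition number is $O(\Lambda)$, whatever the positions of the links.

Write $x_A$ for the mean of $x$ on a host or carrier $A$. Lemma 5 and (5) give

$$\sum_A\sum_{v\in A}(x_v-x_A)^2\lesssim\mathcal E(x)/D.\tag{7}$$

Apply (6) to every edge between a carrier and a host, and use (7). This gives

$$\sum_{Y\text{ attached to }A}(x_Y-x_A)^2\lesssim\mathcal E(x)/D.\tag{8}$$

Every link has a carrier attached to both of its hosts. So (8) and the expansion of $X_{g'}$ imply

$$\sum_{\text{hosts }A}(x_A-z)^2\lesssim\mathcal E(x)/D,\tag{9}$$

where $z$ is the mean of the host means.

For a node $v$ of a carrier $Y$, choose a host $A$ to which $Y$ is attached and write

$$x_v-z=(x_v-x_Y)+(x_Y-x_A)+(x_A-z).$$

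For a node of a host $A$, use the same identity with $Y=A$. Each term of (8) and (9) is used at most $\Lambda$ times, so $\sum_v(x_v-z)^2\lesssim\Lambda\mathcal E(x)/D$. This proves the claim. For small $\delta$ and large $C_0$, both $\Lambda$ and the condition number are at most $\chi$.

*The barrier.* Define the level of a host as its distance in $X_{g'}$ from a vertex of maximum eccentricity. Fix an integer $J$ between $1$ and the diameter of $X_{g'}$, and let $P=JM-1$.

Hosts at level $i$ have height $iM$. So do all carriers of links within level $i$, and these links stay in position $1$. For a link between levels $i$ and $i+1$, take the host at level $i$ as the first host, and give the $j$th carrier height $iM+j$. In $H_c$ this link is in position

$$\min\{M,\max\{1,c-iM\}\}.$$

If $iM<c<iM+j$, its $j$th carrier is not attached to the first host. If $iM+j<c<(i+1)M$, that carrier is not attached to the second. All other edges join heights that differ by at most one. Hence condition 2 holds. The hosts at levels $0$ and $J$ give condition 3.

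With $g'=2$ and $J=1$ there is one link, so the budget is respected. The length is $M-1=\Omega(\chi/(1+r))$. The barrier is balanced because each host has $gm\ge2p(1+r)$ nodes. This proves both statements about balanced barriers, and the last statement when $k<9D$.

If $k\ge9D$, let $g'$ be the largest even integer not exceeding $n/\chi$, so that there are at most $n$ nodes. Between consecutive graphs, only the links from one level $i<J$ to the next advance, and there are at most $3\cdot2^i$ of them. We may therefore take the largest $J$, not exceeding the diameter, with $9D\cdot2^{J-1}\le k$. Then $J=\Omega(\log\min\{k/D,n\})$. ∎

### 6.5 General networks

**Proposition 6.** *If $k\ge2$, $\chi$ exceeds an absolute constant and $n\ge\chi^3$, then $\mathcal N(n,\chi,k)$ has a barrier of length $\Omega(\sqrt\chi\log n+\chi\log\min\{k,n\})$.*

*Proof.* It suffices to attain each term separately. The class contains $\mathcal N_{50}(n,\chi,k)$, and (4) holds with $D=50$. Proposition 3 gives the first term, and Proposition 5 gives the second when $k\ge150$.

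For $2\le k<150$ we use a weighted graph, as in [4]. Take nodes $1,\dots,P$ with $h(i)=i$, and two hubs of heights $0$ and $P+1$. In $H_c$, join the nodes $i<c$ to the first hub and the nodes $i>c$ to the second, with weight $1/P$. Join $c$ to both hubs with weight one. Consecutive graphs differ in two edges.

Weighted degrees are at most two, so the weighted Laplacian has norm at most four. Comparing each node with its hub, and each hub with $c$, gives $\sum_v(x_v-x_c)^2\le5P\mathcal E(x)$. We may therefore take $P=\lfloor\chi/20\rfloor$. ∎

## 7. Complexity of decentralised optimisation

Throughout this section, $\varepsilon\le e^{-4}$ and $\kappa$ exceeds a sufficiently large absolute constant.

### 7.1 Upper bound

**Proposition 7.** *If every network in a class has flooding time at most $\tau$, then its communication complexity is $O(\tau\sqrt\kappa\log(1/\varepsilon))$. Each node needs $O(\sqrt\kappa\log(1/\varepsilon))$ gradient evaluations.*

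*Proof.* Suppose that all nodes hold the same point $\theta$. Each computes its gradient at $\theta$ and labels it with its identifier. For $\tau$ rounds, each node forwards all the labelled gradients it knows. Every node can then compute $\nabla F(\theta)$, so all nodes can run identical copies of a centralised method.

After $j$ steps, Nesterov's method satisfies $F(\theta_j)-F(\theta^*)\le4L\|\theta_0-\theta^*\|^2/(j+2)^2$ [15]. By strong convexity, $\lceil6\sqrt\kappa\rceil$ steps halve the distance to $\theta^*$. Running $\lceil\log_2(1/\varepsilon)\rceil$ such stages gives the result. ∎

### 7.2 Lower bound

The following is the reduction of [1, 2], stated for barriers.

**Proposition 8.** *If a class has a barrier of length $P$, then its communication complexity is $\Omega(P\sqrt\kappa\log(1/\varepsilon))$. If the barrier is balanced, this also holds in the uniform setting.*

*Proof.* The network alternates the sweeps $H_1,\dots,H_P$ and $H_P,\dots,H_1$. Below, subscripts of $\theta$ denote coordinates. Put $\gamma=L-\mu$. Every $f_v$ contains the term $\frac\mu2\|\theta\|^2$. For $v\in V^-$ and $v\in V^+$ respectively, we add

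$$\frac{\gamma N}{8|V^-|}\Big[(\theta_1-1)^2+\sum_{j\ge1}(\theta_{2j}-\theta_{2j+1})^2\Big]\qquad\text{and}\qquad\frac{\gamma N}{8|V^+|}\sum_{j\ge1}(\theta_{2j-1}-\theta_{2j})^2.$$

The average $F$ is $\mu$-strongly convex and $(\mu+\gamma)$-smooth. With the convention $\theta_0=1$, its optimality conditions are

$$\mu\theta_j+\tfrac\gamma4(2\theta_j-\theta_{j-1}-\theta_{j+1})=0.$$

Hence $\theta_j^*=q^j$, where $q=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$ and $\kappa'=1+\gamma/\mu$.

Let $U_j$ be the span of the first $j$ coordinate vectors. The maps $\nabla f_v$ and their inverses $\nabla f_v^*$ are affine and block diagonal. They preserve $U_j$ for odd $j$ if $v\in V^-$, for even $j$ if $v\in V^+$, and for every $j$ at all other nodes.

Number the sweeps from zero. We show by induction that all memories lie in $U_j$ at the start of sweep $j$, and in $U_{j+1}$ throughout it.

Suppose that $j$ is even. Before the round on $H_c$, we maintain the stronger property that nodes of height at least $c$ have memories in $U_j$. These nodes are not in $V^-$, so their local steps preserve $U_j$. The other nodes are not in $V^+$, so their local steps preserve $U_{j+1}$. By condition 2, during the round on $H_c$, nodes of height at least $c+1$ hear only from nodes of height at least $c$. The property is therefore maintained. For odd $j$ the argument is the same, with the order of the heights reversed.

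After $t$ rounds, every output lies in $U_{\lfloor t/P\rfloor+1}$. The distance from $\theta^*$ to $U_j$ is $q^j\|\theta^*\|$, and $\log(1/q)\le4/\sqrt{\kappa'}$ when $\kappa'\ge4$. Accuracy $\varepsilon$ thus requires

$$t\ge P\left(\frac{\sqrt{\kappa'}}4\log\frac1\varepsilon-1\right)\ge\frac{P\sqrt{\kappa'}}8\log\frac1\varepsilon.$$

Our choice of $\gamma$ gives $\kappa'=\kappa$. If $|V^\pm|\ge\rho N$ for an absolute constant $\rho$, take $\gamma=\rho(L-\mu)$ instead. Then every $f_v$ is $L$-smooth and $\mu$-strongly convex, and $\kappa'\ge\rho\kappa$. ∎

### 7.3 Optimal rates

Combining Propositions 1, 6, 7 and 8 answers the question of [5], with the logarithmic factor measured by the size of the network.

**Corollary 1.** *Let $k\ge2$, let $\chi$ exceed an absolute constant, and let $n\ge\chi^3$. The communication complexity of $\mathcal N(n,\chi,k)$ is*

$$\Theta\!\left(\big(\sqrt\chi\log n+\chi\log\min\{k,n\}\big)\sqrt\kappa\,\log\frac1\varepsilon\right).$$

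For constant, logarithmic and polynomial budgets, the coefficient of $\chi$ is respectively of order $1$, $\log\log n$ and $\log n$. For regular graphs we obtain the following.

**Corollary 2.** *Assume (4), let $k\ge8$, and define $\psi$ by (1). The communication complexity of $\mathcal N_D(n,\chi,k)$ is*

$$\Theta\!\left(\big(\sqrt\chi\log n+\chi\psi\big)\sqrt\kappa\,\log\frac1\varepsilon\right).$$

*Proof.* The upper bound follows from Propositions 1, 2 and 7. For the lower bound, Proposition 8 reduces the task to finding a barrier for each term. Propositions 3, 4 and 5 do so, with two exceptions in which the missing term is dominated by another. If $\chi k/D^2<C_1$, then $\chi\sqrt k/D=O(\sqrt\chi)$. If $k<2.9D$, then $1/(3D-k)=O(\sqrt k/D)$. ∎

The balanced barriers carry the threshold over to the uniform setting.

**Corollary 3.** *Assume (4), let $k\ge8$, and consider $\mathcal N_D(n,\chi,k)$ in the uniform setting. If $k<3D$ and $\chi\psi\ge\sqrt\chi\log n$, the communication complexity is $\Theta(\chi\psi\sqrt\kappa\log(1/\varepsilon))$. If $k\ge3D$, it is $\Omega(\chi\sqrt\kappa\log(1/\varepsilon))$, as for arbitrarily changing networks.*

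*Proof.* The upper bound is contained in Corollary 2. If $k\ge3D$, use the balanced barrier of Proposition 5. If $k<3D$ and $\chi k/D^2\ge C_1$, Propositions 4 and 5 give a balanced barrier of length $\Omega(\chi\psi)$, as in the preceding proof.

In the remaining case $\sqrt k/D\le\psi\sqrt{C_1}/\log n$. For large $C_0$, this forces $\psi\le2/(3D-k)$ and $k\ge2.9D$, so Proposition 5 again gives such a barrier. In every case we finish with Proposition 8. ∎

## 8. Discussion

We determined the communication complexity of nonuniform decentralised optimisation when a limited number of edges change per round. Edge changes can hold information back only while few nodes are informed, which is why the logarithm multiplying $\chi$ depends on the budget. On regular graphs, delaying information for order $\chi$ rounds by rewiring costs almost exactly $3D$ changes per round.

Several questions remain. Our algorithm forwards individual gradients, as the standard model permits, and we do not claim the same rates when each message is limited to a constant number of vectors. In the uniform setting we do not know whether the factor $\log n$ can be removed from the static term. More generally, one could seek bounds in terms of the ratio of local to global smoothness, with no dependence on $n$. Finally, the count in Lemma 4 uses only that degrees are preserved and large, and it would be interesting to locate the threshold for other fixed degree sequences.
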